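\documentclass[12pt]{amsart}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\ls}{\mathsf{s}}
\newcommand{\lt}{\mathsf{t}}

\title[Code distances and matroids]{Code distances and matroids: the optimal ratio over every finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{94B05, 05B35, 05D10}
\keywords{Code distances, matroids, $q$-polymatroids, rank-metric codes, girth Ramsey theorem.}

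\begin{document}

\begin{abstract}
Camps-Moreno, Gorla, and L\'opez showed by means of examples that code distances are not invariants of the matroid or $q$-polymatroid of a code. In this paper, we determine the supremum of the ratios between corresponding code distances of two codes over $\FF_q$ with the same matroid. It is $1$ for $q\leq 3$ and $2$ for every $q\geq 4$. For rank-metric codes with the same $q$-polymatroids, it is $2$ for every $q$. For subcode distances of block codes we prove more: if one of the two codes has $i$-th subcode distance $d\geq 2$, then that of the other is at most $2d-2$, and this value is attained for all $q\geq 5$ and $d\geq 9$, already by subcodes of codimension one.
\end{abstract}

\maketitle

\section{Introduction}

Let $V$ be the space $\FF_q^n$ with the Hamming metric, or the space $\FF_q^{m\times n}$ with the rank metric, and let $C\subseteq V$ be a linear code of dimension $k$. For $1\leq i\leq\dim V$, the $i$-th code distance $\alpha_i(C)$ is the largest minimum distance of an $i$-dimensional code that is contained in $C$ (if $i\leq k$) or contains $C$ (if $i\geq k$). These invariants were introduced by Camps-Moreno, Gorla, and L\'opez in~\cite{CGL}. Minimum distances along chains of subcodes had been studied earlier under the name of optimum distance profiles~\cite{LVC}.

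The weight distribution and the generalized weights of a code over $\FF_q$ can be read from its matroid or $q$-polymatroid. By~\cite[Theorems~3.17 and~3.27]{CGL}, the code distances cannot. Each of these two theorems rests on one pair of codes: two MDS codes over $\FF_9$ with $\alpha_3$ equal to $7$ and $6$, and two MRD codes in $\FF_2^{4\times 4}$ with $\alpha_5$ equal to $3$ and $2$. This leaves open over which fields the phenomenon occurs, and how large the discrepancy can be. Repeating all coordinates the same number of times rescales the subcode distances, so the discrepancy is best measured by a ratio.

In this paper, we answer both questions. Let $\kappa_H(q)$ be the supremum of $\alpha_i(C)/\alpha_i(C')$ over all indices $i$ and all pairs of block codes $C,C'$ over $\FF_q$ with the same matroid. Define $\kappa_R(q)$ in the same way for rank-metric codes with the same $q$-polymatroids. The examples above give $\kappa_H(9)\geq 7/6$ and $\kappa_R(2)\geq 3/2$. We prove that
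$$\kappa_H(q)=\begin{cases}1 & \text{if } q\leq 3,\\ 2 & \text{if } q\geq 4,\end{cases}\qquad\text{and}\qquad \kappa_R(q)=2\ \text{ for every } q.$$
For block codes over $\FF_q$ with the same matroid and for $i\leq k$, we also show that
$$\alpha_i(C')=d\geq 2\quad\text{implies}\quad\alpha_i(C)\leq 2d-2.$$
For all $q\geq 5$, $d\geq 9$, and $J\geq 1$, we construct a pair of codes that attains this bound at all the indices $i=k-1,\ldots,k-J$ simultaneously.

Subsequent work on code distances relates them to a family of generalized weights over large fields~\cite{DGR} and studies them for modified Gabidulin codes~\cite{APV}. Closer to our topic, Oxley and Wang~\cite{OW} showed that the dependencies among the circuits of a matroid may vary with its representation over $\FF_q$ when $q\geq 4$, and Li and Yuan~\cite{LY} used these dependencies to count MDS supercodes. To our knowledge, the ratios above have not been determined before, apart from the case $q\leq 3$ of $\kappa_H(q)$, which is immediate from unique representability~\cite{BL}. Our upper bounds adapt the classical sphere-packing and Gilbert--Varshamov arguments. Most of the work lies in showing that they are sharp.

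Section~\ref{sec:prelim} fixes the notation and states the results that we quote, the deepest being the girth Ramsey theorem of Reiher and R\"odl. The upper bounds are Theorem~\ref{thm:two} and Theorem~\ref{thm:refined} in Section~\ref{sec:bounds}. Section~\ref{sec:hamming} concerns the Hamming distance. Theorem~\ref{thm:five} treats $q\geq 5$, Theorem~\ref{thm:four} treats $q=4$ by a different construction, and Theorem~\ref{thm:mainH} gives the value of $\kappa_H(q)$. In Section~\ref{sec:rank} we pass to the rank metric and compute $\kappa_R(q)$, see Theorem~\ref{thm:mainR}.

\section{Preliminaries}\label{sec:prelim}

A {\bf code} is a nonzero $\FF_q$-linear subspace of $V$. We write $\wt$ for the Hamming weight or the rank, $d_{\min}$ for the minimum distance, and $[n]=\{1,\ldots,n\}$. Codes that we compare always lie in the same ambient space.

\begin{definition}[\cite{CGL}]
Let $C\subseteq V$ have dimension $k$. Its {\bf subcode distances} and {\bf supercode distances} are, respectively,
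\begin{align*}
\alpha_i(C)&=\max\{d_{\min}(D) : D\subseteq C,\ \dim D=i\}, && 1\leq i\leq k,\\
\alpha_i(C)&=\max\{d_{\min}(D) : D\supseteq C,\ \dim D=i\}, && k\leq i\leq\dim V.
\end{align*}
\end{definition}

For $C\subseteq\FF_q^n$ and $S\subseteq[n]$, let $C(S)$ be the space of codewords with support contained in $S$. The {\bf matroid} of $C$ has rank function $S\mapsto k-\dim C([n]\setminus S)$. Thus $C$ and $C'$ have the same matroid if and only if $\dim C(S)=\dim C'(S)$ for all $S$.

For $C\subseteq\FF_q^{m\times n}$ and a subspace $U\subseteq\FF_q^n$, let $C(U)$ be the space of codewords with row space contained in $U$. The function $U\mapsto (k-\dim C(U^\perp))/m$ and its analog for column spaces define the two {\bf $q$-polymatroids} of $C$, see~\cite{GJLR}. When we say that two codes have the same $q$-polymatroids, we require both to agree.

M\"obius inversion, on the lattice of subsets or of subspaces, gives the following well-known fact.

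\begin{lemma}\label{lem:mobius}
Block codes with the same matroid have the same number of codewords with any given support. Rank-metric codes with the same $q$-polymatroids have the same number of codewords with any given row space. In both cases, the weight distributions coincide.
\end{lemma}

Over the two smallest fields, the matroid determines the code up to equivalence.

\begin{theorem}[\cite{BL}]\label{thm:unique}
Let $q\leq 3$. If $C,C'\subseteq\FF_q^n$ have the same matroid, then $C'$ is obtained from $C$ by multiplying the coordinates by nonzero scalars.
\end{theorem}

An {\bf ordered graph} is a finite simple graph with a totally ordered vertex set. Copies of an ordered graph are required to respect the order. The next result is the girth Ramsey theorem~\cite[Theorem~1.7]{RR}, in the ordered form given in~\cite[Theorem~3.1]{RRS}.

\begin{theorem}[Reiher and R\"odl]\label{thm:RR}
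For every ordered graph $F$ and all positive integers $r,\ell$, there are an ordered graph $H$ and a family $\mathcal H$ of copies of $F$ in $H$ with the following properties.
\begin{enumerate}
\item For every coloring of the edges of $H$ with $r$ colors, some member of $\mathcal H$ is monochromatic.
\item Any set of at most $\ell$ members of $\mathcal H$ is contained in a {\bf forest of copies} $\{F_1,\ldots,F_m\}\subseteq\mathcal H$. This means that, for each $j\geq 2$, the set $V(F_j)\cap\bigcup_{i<j}V(F_i)$ either has at most one element, or is an edge of $F_j$ and of some $F_i$ with $i<j$.
\end{enumerate}
\end{theorem}

Finally, we need three classical facts on polynomials. For (1) and the theorem of Chevalley (3), see~\cite[Chapter~6]{LN}. Part (2) is the bound of Serre~\cite{Se}.

\begin{theorem}\label{thm:poly}
Let $Q$ be a prime power, $1\leq e<Q$, and $m\geq 2$. For polynomials in $m$ variables over $\FF_Q$, the following hold.
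\begin{enumerate}
\item A polynomial of degree $e$ is nonzero on at least $(Q-e)Q^{m-1}$ points of $\FF_Q^m$.
\item A nonzero form of degree $e$ is nonzero on at least $(Q+1-e)Q^{m-2}$ points of $\mathbb P^{m-1}(\FF_Q)$.
\item If $m>je$, then any $j$ forms of degree $e$ have a common zero in $\FF_Q^m\setminus 0$.
\end{enumerate}
\end{theorem}

\section{Main bounds}\label{sec:bounds}

In this section, we bound the code distances of one code in terms of those of another. The idea is to use sphere packing in the first code and a Gilbert--Varshamov construction in the second; see~\cite{HP} for the classical versions. The first bound holds in both metrics.

\begin{theorem}\label{thm:two}
Let $C,C'\subseteq V$ be codes with the same weight distribution. Then
$$\alpha_i(C)\leq 2\alpha_i(C')\quad\text{for } 1\leq i\leq\dim V.$$
In particular, this holds if $C$ and $C'$ have the same matroid or the same $q$-polymatroids.
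\end{theorem}

\begin{proof}
The two codes have the same dimension $k$. Put $t=\lfloor(\alpha_i(C)-1)/2\rfloor$. Let $(X,X')=(C,C')$ if $i\leq k$ and $(X,X')=(V,V)$ if $i>k$. The sets $B\subseteq X$ and $B'\subseteq X'$ of elements of weight at most $t$ have the same cardinality. Since $X$ contains an $i$-dimensional code of minimum distance greater than $2t$, we have $q^i|B|\leq|X|$.

Start from $D=0$ if $i\leq k$, and from $D=C'$ if $i>k$. Every nonzero element of $D$ has weight greater than $t$, since in the second case $d_{\min}(C')=d_{\min}(C)\geq\alpha_i(C)$. As long as $\dim D<i$, we have $|D+B'|\leq q^{i-1}|B|<|X'|$. We may then choose $v\in X'\setminus(D+B')$ and replace $D$ by $D+\langle v\rangle$, whose minimum distance is again greater than $t$. Hence $\alpha_i(C')\geq t+1\geq\alpha_i(C)/2$. The last assertion follows from Lemma~\ref{lem:mobius}.
\end{proof}

For subcode distances of block codes, knowing the supports gives a stronger bound.

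\begin{theorem}\label{thm:refined}
Let $C,C'\subseteq\FF_q^n$ be $k$-dimensional codes with the same matroid. Let $1\leq i\leq k$ and $d=\alpha_i(C')$. Then
$$\alpha_i(C)\leq\max\{d,2d-2\}.$$
\end{theorem}

\begin{proof}
Suppose that $D\subseteq C$ has dimension $i$ and $d_{\min}(D)>\max\{d,2d-2\}$. For $e\in[n]$, let
$$X_e=\{x\in C : \wt(x)\leq d,\ x_e=1,\ x_f=0 \text{ for all } f>e\},$$
and define $X'_e\subseteq C'$ in the same way. No element of $X_e$ lies in $D$. Two distinct elements of $X_e$ differ in at most $2d-2$ positions, so they lie in distinct cosets of $D$. By Lemma~\ref{lem:mobius}, $|X'_e|=|X_e|\leq q^{k-i}-1$.

We can therefore choose $h_1,\ldots,h_n\in\FF_q^{k-i}$, in this order, so that
$$h_e\neq-\sum_{f<e}x_fh_f\quad\text{for all } x\in X'_e.$$
The code $\{x\in C' : \sum_e x_eh_e=0\}$ has dimension at least $i$ and meets no $X'_e$. Its minimum distance is thus greater than $d$, contradicting $\alpha_i(C')=d$.
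\end{proof}

\section{Sharpness for the Hamming distance}\label{sec:hamming}

\subsection{Fields with at least five elements}

Throughout this subsection, $q\geq 5$ and $d\geq 9$. Our two codes will be spaces of flows on one graph, all of whose short cycles look alike.

A {\bf labeled graph} is an ordered graph in which each edge has one of the labels $\la,\lb,\ls,\lt$. We direct each edge from its smaller to its larger endpoint. Going around a cycle, we read a word: an edge with label $\mathsf c$ contributes $\mathsf c$ if it is traversed forwards, and $\mathsf c^{-1}$ otherwise. No cancellations are made. Consider the word of length $d$
$$w_d=\begin{cases}
\la\,\ls\,\la\,\lt\,\la\,\lt^{-1}\ls^{-1}(\lb\lb^{-1})^{(d-7)/2} & \text{if $d$ is odd,}\\
\la\lb\,\ls\,\la\lb\,\lt\,\la\lb\,\lt^{-1}\ls^{-1}(\lb\lb^{-1})^{(d-10)/2} & \text{if $d$ is even.}
\end{cases}$$

\begin{definition}
A cycle is {\bf standard} if it reads $w_d$ for some starting vertex and direction. A labeled graph is {\bf admissible} if all its cycles of length less than $2d-2$ are standard.
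\end{definition}

The next proof treats one label at a time, in the spirit of the partite construction of Ne\v{s}et\v{r}il and R\"odl~\cite{NR}.

\begin{proposition}\label{prop:graph}
For every $r\geq 1$ there is an admissible graph such that every coloring of its edges with $r$ colors yields a standard cycle in which edges with the same label have the same color.
\end{proposition}

\begin{proof}
First, the union of two admissible graphs is admissible if their vertex sets meet in at most one vertex, or exactly in the endpoints of a common edge $e$ that has the same label in both. Indeed, a cycle contained in neither graph can only occur in the second case. It consists of two paths between the endpoints of $e$, one in each graph and both different from $e$. Each path forms with $e$ a cycle of length at least $d$, so the original cycle has length at least $2d-2$.

Let now $G$ be admissible and let $\mathsf c$ be a label. We claim that there is an admissible $G^+$ such that every $r$-coloring of its edges yields a label-preserving copy of $G$ whose edges with label $\mathsf c$ all have the same color.

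Let $F$ be the ordered graph formed by all the vertices of $G$ and its edges with label $\mathsf c$. Take $H$ and $\mathcal H$ from Theorem~\ref{thm:RR}, with $\ell=2d$. For $F'\in\mathcal H$, let $G(F')$ be the copy of $G$ on $V(F')$ given by the order isomorphism. If $\{F_1,\ldots,F_m\}\subseteq\mathcal H$ is a forest of copies, then each $G(F_j)$ meets the union of its predecessors in at most one vertex, or in an edge labeled $\mathsf c$ on both sides. By induction, $G(F_1)\cup\dots\cup G(F_m)$ is a well-defined admissible graph. Any two members of $\mathcal H$ lie in a forest of copies, so no edge of
$$G^+=\bigcup_{F'\in\mathcal H}G(F')$$
receives two labels. A cycle of $G^+$ of length less than $2d-2$ is covered by fewer than $\ell$ of the graphs $G(F')$. It therefore lies in the union over a forest of copies, and is standard. Hence $G^+$ is admissible, and Theorem~\ref{thm:RR}(1) proves the claim.

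Both exponents $\pm1$ occur in $w_d$, so $w_d$ prescribes an acyclic orientation of a $d$-cycle, which is induced by some order of its vertices. Hence there is a labeled graph $G_0$ consisting of one standard cycle. Applying the claim once for each label gives $G_1,G_2,G_3,G_4$. Given a coloring of $G_4$, we pass successively to copies of $G_3,G_2,G_1,G_0$, making one more label monochromatic at each step. Thus $G_4$ is as required.
\end{proof}

Let $G$ be a labeled graph with edge set $E$, and let $\gamma:\{\la,\lb,\ls,\lt\}\to\FF_q^*$. Write $\gamma_e$ for the value of $\gamma$ on the label of $e$. The {\bf flow code} of $G$ and $\gamma$ is
$$C_\gamma=\Big\{x\in\FF_q^E : \sum_{e\text{ leaving }v}x_e=\sum_{e\text{ entering }v}\gamma_ex_e\ \text{ for every vertex } v\Big\}.$$
Part (1) of the next lemma is a standard fact on matroids of gain graphs~\cite{Za}. We include its short proof.

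\begin{lemma}\label{lem:flow}
Let $G$ be admissible.
\begin{enumerate}
\item The codes $C_\gamma$ and $C_{1/\gamma}$ have the same matroid.
\item If $0\neq x\in C_\gamma$ and $\wt(x)<2d-2$, then $\supp(x)$ is a standard cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $S\subseteq E$, we have $\dim C_\gamma(S)=|S|-|V(G)|+\dim Y_\gamma$, where
$$Y_\gamma=\{y\in\FF_q^{V(G)} : y_u=\gamma_ey_v \text{ for each edge $e\in S$ from $u$ to $v$}\}$$
is the space of relations among the parity checks restricted to $S$. A connected component of the graph $(V(G),S)$ contributes $1$ to $\dim Y_\gamma$ if its equations have a solution with no zero entry, and $0$ otherwise. Inverting all the entries exchanges such solutions for $\gamma$ and for $1/\gamma$. Hence $\dim Y_\gamma=\dim Y_{1/\gamma}$.

(2) No vertex lies on exactly one edge of $S=\supp(x)$. So $S$ contains a cycle, and all its cycles are standard. Suppose that it contains two. They share an edge, because $|S|<2d$. Hence $S$ contains three internally disjoint paths with the same endpoints. These form three cycles, and each of their edges lies on exactly two of them. The numbers of edges labeled $\la$ on the three cycles thus have an even sum. This is impossible, since each number is $3$. Therefore $S$ contains exactly one cycle and, having no vertex of degree one, is equal to it.
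\end{proof}

\begin{proposition}\label{prop:pair}
Let $q\geq 5$, $d\geq 9$, and $J\geq 1$. There are block codes $C,C'$ over $\FF_q$, with the same matroid and of minimum distance $d$, such that:
\begin{enumerate}
\item $C$ has a subspace of codimension one with no nonzero word of weight less than $2d-2$,
\item every additive subgroup of $C'$ of index at most $q^J$ contains a word of weight $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $r$ be the number of additive maps $\FF_q\to\FF_q^J$, and let $G$ be given by Proposition~\ref{prop:graph}. Since $q\geq 5$, there is $\theta\in\FF_q$ with $\theta(\theta+1)(\theta^2+\theta+1)\neq 0$. With $\eta=-1-\theta$, we have
\begin{equation}\label{eq:sums}
1+\theta+\eta=0\qquad\text{and}\qquad 1+\frac1\theta+\frac1\eta=-\frac{\theta^2+\theta+1}{\theta\eta}\neq 0.
\end{equation}
Set $\gamma(\la)=\gamma(\lb)=1$, $\gamma(\ls)=\theta$, and $\gamma(\lt)=\eta/\theta$. Let $C'=C_\gamma$ and $C=C_{1/\gamma}$. These codes have the same matroid by Lemma~\ref{lem:flow}(1).

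For a standard cycle $Z$, define a word $z'$ with support $Z$ by
$$\begin{array}{c|ccccccc|cc}
\text{letter} & \la & \ls & \la & \lt & \la & \lt^{-1} & \ls^{-1} & \lb & \lb^{-1}\\ \hline
\text{entry} & 1 & 1 & \theta & \theta & \eta & -\theta & -1 & 1 & -1
\end{array}$$
where the last two columns refer to the factors $\lb\lb^{-1}$ of $w_d$. If $d$ is even, each $\lb$ that directly follows an $\la$ gets the same entry as that $\la$. Checking the equation at each vertex of $Z$ shows that $z'\in C'$. Replacing $\theta$ and $\eta$ by their inverses gives a word $z\in C$ with support $Z$. As $G$ contains a standard cycle, both codes have minimum distance $d$ by Lemma~\ref{lem:flow}(2).

(1) Let $\lambda(x)$ be the sum of the entries of $x$ on all the edges labeled $\la$. A codeword supported on a cycle is determined by any one of its entries on the cycle. By Lemma~\ref{lem:flow}(2), every nonzero word of $C$ of weight less than $2d-2$ is thus a multiple of one of the words $z$. Since $\lambda(z)\neq 0$ by~\eqref{eq:sums}, the subspace $C\cap\ker\lambda$ is as required.

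(2) Such a subgroup has the form $C'\cap\ker\phi$, for an additive map $\phi:\FF_q^E\to\FF_q^J$. Write $\phi(x)=\sum_e\phi_e(x_e)$, and color the edge $e$ by the additive map $\phi_e:\FF_q\to\FF_q^J$. There is a standard cycle $Z$ on which $\phi_e$ depends only on the label of $e$. For each label, the entries of $z'$ on the edges with that label sum to zero, by the table and~\eqref{eq:sums}. Hence $\phi(z')=0$.
\end{proof}

It follows that Theorem~\ref{thm:refined} is sharp.

\begin{theorem}\label{thm:five}
Let $q\geq 5$, $d\geq 9$, and $J\geq 1$. There are block codes $C,C'$ over $\FF_q$, of dimension $k>J$ and with the same matroid, such that
$$\alpha_{k-j}(C)=2d-2\quad\text{and}\quad\alpha_{k-j}(C')=d\qquad\text{for } 1\leq j\leq J.$$
\end{theorem}

\begin{proof}
Take the codes of Proposition~\ref{prop:pair}. By part (2), the zero subgroup of $C'$ has index greater than $q^J$, so $k>J$. The same part gives $\alpha_{k-j}(C')=d$. Part (1) gives $\alpha_{k-j}(C)\geq 2d-2$, and Theorem~\ref{thm:refined} gives the reverse inequality.
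\end{proof}

\subsection{The field with four elements}

On $\FF_4^*$, inversion coincides with the automorphism $\bar x=x^2$, so $C_\gamma$ and $C_{1/\gamma}$ have the same code distances. We will instead conjugate only one summand of a direct sum. A bar over a vector or a code denotes entrywise conjugation.

A {\bf weighted code} is a block code in which each coordinate has a positive rational multiplicity. The weight of a word is the sum of the multiplicities over its support. Clearing denominators and repeating coordinates produces an ordinary block code, and multiplies all weights by the same constant.

The first step is to enlarge a code, so that linear maps of bounded rank cannot tell certain prescribed codewords from words of weight about $K$. We use the code spanned by the complements of the hyperplanes of a projective space. The weight estimates that we need for it are known, see~\cite{PZ}, and we derive them from Theorem~\ref{thm:poly}.

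\begin{proposition}\label{prop:force}
Let $X$ be a weighted code over $\FF_4$, let $T\subseteq X\setminus 0$, let $j,K$ be positive integers, and let $0<\varepsilon<1$. There are a weighted code $\widehat X$, containing $X$ as a subspace with the same weights, and a linear projection $\pi:\widehat X\to X$ onto $X$, with the following properties.
\begin{enumerate}
\item For every linear map $\phi:\widehat X\to\FF_4^j$ and every $x\in T$, there is $0\neq y\in\widehat X$ with $\phi(y)=\phi(x)$ and $\wt(y)\leq K+1$.
\item If $y\in\widehat X\setminus X$ and $\wt(y)<2(1-\varepsilon)K$, then there are $x\in T$ and $c\in\FF_4^*$ with
$$\wt(y)\geq(1-\varepsilon)\big(K+\wt(\pi(y)+cx)\big).$$
In particular, $\wt(y)\geq(1-\varepsilon)K$ and $\wt(\pi(y)+cx)<K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose a power $Q\geq 16$ of $4$ that exceeds all weights in $X$ and satisfies $(1-2/Q)^2\geq 1-\varepsilon$. Let $\Omega=\FF_Q^{jQ}$, and let $p,p'$ be independent uniformly random points of $\Omega$. For $z\in\Omega\setminus 0$, the function $f_z(p)=(z\cdot p)^{Q-1}$ takes values in $\{0,1\}$. Let $W$ be the $\FF_4$-span of these functions. Each nonzero $u\in W$ is given by a form of degree $Q-1$. By Theorem~\ref{thm:poly}(1) and (2),
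\begin{equation}\label{eq:W}
\Pr[u(p)\neq c]\geq\frac1Q\ \text{ for all } c\in\FF_4,\qquad \Pr[u(p)\neq 0]\geq\delta_0:=\frac{2(Q-1)}{Q^2}.
\end{equation}

Let $\widehat X=X\oplus W^T$, with one copy of $W$ for each $x\in T$. For $y=(v,(u_x)_{x\in T})$, put $\pi(y)=v$ and
\begin{equation}\label{eq:weight}
\wt(y)=\mathbb E\,\wt\Big(v+\sum_{x\in T}u_x(p)\,x\Big)+\frac{KQ}{2}\sum_{x\in T}\Pr[u_x(p)\neq u_x(p')].
\end{equation}
This counts, with positive rational multiplicities, the members of a finite list of linear forms that do not vanish at $y$. It is zero only for $y=0$, by~\eqref{eq:W}. Using these forms as coordinates makes $\widehat X$ a weighted code, and the weights on $X$ are unchanged.

(1) Restrict $\phi$ to the copy of $W$ indexed by $x$. The restriction has the form $u\mapsto\sum_{a\in\Omega}u(a)\phi_a$, for some $\phi_a\in\FF_4^j$. The $j$ entries of its value at $f_z$ are thus forms of degree $Q-1$ in $z$. By Theorem~\ref{thm:poly}(3), they all vanish at some $z\neq 0$. Let $y$ have components $v=x$ and $u_x=f_z$, the others being zero. Then $\phi(y)=\phi(x)$. As $x+f_z(p)x=0$ unless $z\cdot p=0$, we get
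$$\wt(y)=\wt(x)/Q+K(1-1/Q)\leq K+1.$$

(2) Suppose that $u_x\neq 0$. Let $c$ be a most frequent value of $u_x$ and put $\delta=\Pr[u_x(p)\neq c]$, so that $1/Q\leq\delta\leq 3/4$. Since $\Pr[u_x(p)\neq u_x(p')]\geq 2\delta(1-\delta)$, the contribution of $u_x$ to the second term of~\eqref{eq:weight} is at least
$$KQ\,\delta(1-\delta)\geq K(1-1/Q)\geq(1-\varepsilon)K.$$
If $\delta\geq\delta_0$, then, as $\delta_0\leq 2/Q\leq 1/4$, it is at least
$$KQ\,\delta_0(1-\delta_0)\geq 2K(1-2/Q)^2\geq 2(1-\varepsilon)K.$$
Under the hypothesis of (2), exactly one $u_x$ is therefore nonzero, and it has $\delta<\delta_0$. By~\eqref{eq:W}, this forces $c\neq 0$. The first term of~\eqref{eq:weight} is at least $(1-\delta)\wt(v+cx)\geq(1-\varepsilon)\wt(v+cx)$. Adding the two terms completes the proof.
\end{proof}

The second step is to find a parity check map that is far from its own conjugate.

\begin{lemma}\label{lem:random}
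For every integer $K\geq 1$ there are positive integers $j,M$ and a surjective linear map $\sigma:\FF_4^M\to\FF_4^j$ with the following properties, where
$$U=\{\sigma(v) : \wt(v)\leq K\}\qquad\text{and}\qquad T=\FF_4^j\setminus U.$$
\begin{enumerate}
\item The kernel of $\sigma$ contains no nonzero word of weight at most $3K$.
\item Let $\psi:\FF_4^M\to\FF_4^j$ and $g:\FF_4^j\to\FF_4^j$ be linear maps with $\sigma(\ker\psi)\subseteq U$ and $\ker g\subseteq U$. Then $\overline{\psi(v)}\in g(T)$ for some $v$ of weight $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j$ be large and put
$$M=j^2,\qquad B=(4M)^K,\qquad L=\left\lfloor\frac{4^{-2K}M-1}{K+1}\right\rfloor.$$
There are at most $B$ words of weight at most $K$ in $\FF_4^M$. Choose the images $\xi_s=\sigma(e_s)$ of the standard basis vectors independently and uniformly at random. The probability that $\sigma$ is not surjective or fails (1) is at most $4^{j-M}+B^34^{-j}$, which tends to $0$ as $j\to\infty$.

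A {\bf pattern} consists of linear endomorphisms $h,g$ of $\FF_4^j$ with $\dim\ker h\leq K$, distinct indices $s_0,\ldots,s_L\in[M]$, and words $v_1,\ldots,v_L\in\FF_4^M$ of weight at most $K$, such that $s_{t'}\notin\supp(v_t)$ for $t'>t$. We say that it {\bf occurs} if
\begin{equation}\label{eq:pattern}
\overline{h(\xi_{s_t}+\xi_{s_0})}=g(\sigma(v_t))\qquad\text{for } 1\leq t\leq L.
\end{equation}
Fix a pattern. Reveal first the $\xi_s$ with $s\notin\{s_1,\ldots,s_L\}$, and then $\xi_{s_1},\ldots,\xi_{s_L}$ in this order. Given the vectors revealed before $\xi_{s_t}$, the $t$-th equation prescribes the value at $\xi_{s_t}$ of the additive map
$$\xi\longmapsto\overline{h(\xi)}+c\,g(\xi),$$
where $c$ is the entry of $v_t$ in position $s_t$. Let $R$ be the kernel of this map and let $\omega\in\FF_4\setminus\FF_2$. If $\xi$ and $\omega\xi$ both lie in $R$, then $\bar\omega\,\overline{h(\xi)}=\omega c\,g(\xi)=\omega\,\overline{h(\xi)}$, so $h(\xi)=0$. Hence
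$$|R|^2=|R+\omega^{-1}R|\cdot|R\cap\omega^{-1}R|\leq 4^{j+K},$$
and the $t$-th equation holds with conditional probability at most $|R|/4^j\leq 2^{K-j}$. The probability that some pattern occurs is thus at most
$$4^{2j^2}M\,\big(MB\,2^{K-j}\big)^L.$$
This tends to $0$, because $MB$ is polynomial in $j$ and $L$ has order $j^2$. We fix a surjective $\sigma$ that satisfies (1) and for which no pattern occurs.

Every subspace contained in $U$ has dimension at most $K$. Indeed, by (1), each of its elements has a unique preimage of weight at most $K$, and this preimage depends linearly on the element. The preimages form a space in which all weights are at most $K$. The assertion follows, since every code has a word whose weight is at least the dimension of the code.

Let now $\psi$ and $g$ be as in (2). Then $\im g$ has codimension at most $K$. Computing the rank of the map $v\mapsto(\sigma(v),\psi(v))$ in two ways gives
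$$j+\dim\psi(\ker\sigma)=\dim\im\psi+\dim\sigma(\ker\psi)\leq j+K.$$
Let $\tau$ be a linear right inverse of $\sigma$, and put $h=\psi\tau$. Then $\ker h\subseteq\sigma(\ker\psi)\subseteq U$, so $\dim\ker h\leq K$. Moreover, the image of $\psi-h\sigma$ lies in $\psi(\ker\sigma)$, so it has dimension at most $K$. Hence the pair
$$\big((\psi-h\sigma)(e_s),\ \overline{\psi(e_s)}+\im g\big)$$
takes at most $4^{2K}$ values, and it is constant on a set $I\subseteq[M]$ with $|I|\geq 4^{-2K}M$. Fix $s_0\in I$. For every other $s\in I$,
$$\overline{h(\xi_s+\xi_{s_0})}=\overline{\psi(e_s+e_{s_0})}\in\im g=g(U)\cup g(T).$$
If the conclusion of (2) fails, then each of these vectors equals $g(\sigma(v^{(s)}))$ for some $v^{(s)}$ of weight at most $K$. Choose $s_1,s_2,\ldots$ from $I\setminus\{s_0\}$ one at a time, putting $v_t=v^{(s_t)}$ and discarding $\{s_t\}\cup\supp(v_t)$ after step $t$. Each step discards at most $K+1$ indices, so $L$ steps are possible. This produces a pattern satisfying~\eqref{eq:pattern}, a contradiction.
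\end{proof}

\begin{theorem}\label{thm:four}
For every real $\kappa<2$ there are $k$-dimensional block codes $C,C'$ over $\FF_4$ with the same matroid, and an index $i<k$, such that $\alpha_i(C)>\kappa\,\alpha_i(C')$.
\end{theorem}

\begin{proof}
It suffices to find weighted codes with these properties and with the same multiplicities. Choose $K$ and $0<\varepsilon<1$ with $2(1-\varepsilon)K>\kappa(K+3)$, and take $j,M,\sigma,U,T$ from Lemma~\ref{lem:random}. Both $U$ and $T$ are stable under multiplication by $\FF_4^*$. Apply Proposition~\ref{prop:force}, with these $j,K,\varepsilon$, to
\begin{itemize}
\item $X_1=\FF_4^M$, with all multiplicities equal to $1$, and $T_1=\sigma^{-1}(T)$,
\item $X_2=\FF_4^j$, with all multiplicities equal to $2K$, and $T_2=T$.
\end{itemize}
Call the resulting codes $A_1,A_2$ and the projections $\pi_1,\pi_2$. Let
$$C=A_1\oplus A_2\qquad\text{and}\qquad C'=\overline{A_1}\oplus A_2.$$
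The bijection $(y_1,y_2)\mapsto(\overline{y_1},y_2)$ preserves supports, so $C$ and $C'$ have the same matroid. Let $k$ be their dimension and let $i=k-j$.

We first show that $\alpha_i(C)\geq 2(1-\varepsilon)K$. The subcode
$$D=\{(y_1,y_2)\in C : \sigma(\pi_1(y_1))=\pi_2(y_2)\}$$
has dimension $i$. Suppose that $0\neq(y_1,y_2)\in D$ has weight less than $2(1-\varepsilon)K$.
\begin{itemize}
\item If $y_2\in X_2$, then $y_2=0$, since nonzero words of $X_2$ have weight at least $2K$. Thus $y_1\neq 0$ and $\sigma(\pi_1(y_1))=0$, so $y_1\notin X_1$ by Lemma~\ref{lem:random}(1). Proposition~\ref{prop:force}(2) gives $x\in T_1$ and $c\neq 0$ with $\wt(\pi_1(y_1)+cx)<K$. Then $c\,\sigma(x)\in U$, contradicting $x\in T_1$.
\item If $y_2\notin X_2$, then Proposition~\ref{prop:force}(2) gives $x\in T$ and $c\neq 0$ with $\wt(\pi_2(y_2)+cx)<K$, so $\pi_2(y_2)=cx\in T$. It also gives $\wt(y_2)\geq(1-\varepsilon)K$. Hence $\wt(y_1)<(1-\varepsilon)K$, which forces $y_1\in X_1$. Then $\pi_2(y_2)=\sigma(y_1)\in U$, again a contradiction.
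\end{itemize}

It remains to show that $\alpha_i(C')\leq K+3$. Every $i$-dimensional subcode of $C'$ has the form
$$D'=\{(\overline{y_1},y_2)\in C' : \overline{\phi_1(y_1)}=\phi_2(y_2)\},$$
for some linear maps $\phi_1:A_1\to\FF_4^j$ and $\phi_2:A_2\to\FF_4^j$. If $\phi_1$ vanishes at an element of $T_1$, or $\phi_2$ at an element of $T_2$, then $d_{\min}(D')\leq K+1$ by Proposition~\ref{prop:force}(1). Otherwise, the restrictions $\psi=\phi_1|_{X_1}$ and $g=\phi_2|_{X_2}$ satisfy the hypotheses of Lemma~\ref{lem:random}(2). So there are $v\in X_1$ of weight $2$ and $x\in T$ with $\overline{\phi_1(v)}=\phi_2(x)$. By Proposition~\ref{prop:force}(1), there is $y\in A_2$ with $\phi_2(y)=\phi_2(x)$ and $\wt(y)\leq K+1$. Then $(\bar v,y)$ is a nonzero word of $D'$ of weight at most $K+3$.
\end{proof}

We can now state our main result for block codes.

\begin{theorem}\label{thm:mainH}
Let $\kappa_H(q)$ be the supremum of $\alpha_i(C)/\alpha_i(C')$ over all $n$, all codes $C,C'\subseteq\FF_q^n$ with the same matroid, and all $1\leq i\leq n$. Then $\kappa_H(q)=1$ for $q\leq 3$ and $\kappa_H(q)=2$ for $q\geq 4$. The supremum is the same if one considers only subcode distances.
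\end{theorem}

\begin{proof}
For $q\leq 3$, the two codes are equivalent by Theorem~\ref{thm:unique}, so their code distances agree. For $q\geq 4$, the upper bound is Theorem~\ref{thm:two}. The lower bound follows from Theorem~\ref{thm:four} if $q=4$, and from Theorem~\ref{thm:five} with $d\to\infty$ if $q\geq 5$.
\end{proof}

\section{Sharpness for the rank metric}\label{sec:rank}

In the rank metric no field is exceptional. The reason is that a block code over an extension of $\FF_q$ can be written as a code of block diagonal matrices over $\FF_q$, and Proposition~\ref{prop:pair}(2) applies to all additive subgroups.

\begin{theorem}\label{thm:mainR}
Let $q$ be a prime power and let $h\in\{1,2,3\}$ be the least integer with $q^h\geq 5$. For all $d\geq 9$ and $J\geq h$ there are rank-metric codes $C,C'$ of square matrices over $\FF_q$, of dimension $k>J$ and with the same $q$-polymatroids, such that
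$$\alpha_{k-j}(C)\geq h(2d-2)\quad\text{and}\quad\alpha_{k-j}(C')=hd\qquad\text{for } h\leq j\leq J.$$
Consequently, the supremum $\kappa_R(q)$ of $\alpha_i(C)/\alpha_i(C')$, over all $i$ and all pairs of rank-metric codes over $\FF_q$ with the same $q$-polymatroids, is equal to $2$.
\end{theorem}

\begin{proof}
Let $A,A'\subseteq\FF_{q^h}^n$ be the codes given by Proposition~\ref{prop:pair} over $\FF_{q^h}$. Fix an $\FF_q$-basis of $\FF_{q^h}$, and let $\mu(x)\in\FF_q^{h\times h}$ be the matrix of multiplication by $x\in\FF_{q^h}$. Consider the injective $\FF_q$-linear map
$$\iota:\FF_{q^h}^n\to\FF_q^{hn\times hn},\qquad \iota(x)=\operatorname{diag}(\mu(x_1),\ldots,\mu(x_n)),$$
and put $C=\iota(A)$ and $C'=\iota(A')$.

Write $\FF_q^{hn}=E_1\oplus\dots\oplus E_n$ according to the blocks. Since $\mu(x)$ is invertible for $x\neq 0$, the row space and the column space of $\iota(x)$ are both $\bigoplus_{e\in\supp(x)}E_e$. So $\iota$ multiplies weights by $h$. Moreover, for every subspace $U\subseteq\FF_q^{hn}$,
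$$C(U)=\iota(A(S))\quad\text{and}\quad C'(U)=\iota(A'(S)),\qquad\text{where } S=\{e : E_e\subseteq U\}.$$
The same holds for column spaces. As $A$ and $A'$ have the same matroid, $C$ and $C'$ have the same $q$-polymatroids.

An $\FF_q$-subspace of $C'$ of codimension at most $J$ is the image of an additive subgroup of $A'$ of index at most $q^{J}$. By Proposition~\ref{prop:pair}(2), it contains a matrix of rank $hd=d_{\min}(C')$. Hence $k>J$ and $\alpha_{k-j}(C')=hd$ for $0\leq j\leq J$. By Proposition~\ref{prop:pair}(1), $C$ has a subcode of codimension $h$ and minimum distance at least $h(2d-2)$. This proves the first assertion. Letting $d\to\infty$ gives $\kappa_R(q)\geq 2$, and Theorem~\ref{thm:two} gives $\kappa_R(q)\leq 2$.
\end{proof}

\begin{remark}
All our lower bounds use subcode distances. Theorem~\ref{thm:two} also applies to supercode distances, but we do not know whether the constant $2$ is optimal for these alone. Nor do we know whether it is optimal among the rank-metric codes whose $q$-polymatroid is a $q$-matroid. For $q=4$, Theorem~\ref{thm:four} shows that the ratio approaches $2$, but not that the bound $2d-2$ is attained. Finally, the codes that we construct are extremely long, and we have made no attempt to control their length.
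\end{remark}

\end{document}
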